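# Generation-Free ABC without a Bandwidth Floor: Sharp Tracking, Fidelity and Exact-Posterior Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) recovers the posterior given the observed summaries only as its bandwidth tends to zero. Herold, Götz and Schug (2026) introduced an asynchronous ABC sampler and proved that its reweighted history tracks a tilted ABC posterior. Their theorem needs a bandwidth bounded away from zero and a total weight $S_n$ that grows linearly, and their limit statements need the tilt to converge.

We prove a finite-sample tracking bound that holds simultaneously for all sample sizes, bandwidths and numbers of proposal snapshots, under arbitrary adaptation. For the standard smooth kernels, tracking holds almost surely at a vanishing bandwidth $\epsilon_n$ as soon as $S_n/\log\log(1/\epsilon_n)\to\infty$. A matching lower bound shows that both this threshold and the rate are sharp. For a top-$k$ archive with a fixed number of snapshots, we show that the tilt and the estimate almost surely fail to converge. Changing only the post-processing gives convergence to the exact posterior. For samplers that adapt only at record discrepancies, we also prove a studentized central limit theorem that does not require the proposals to converge.

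## 1 Introduction

An asynchronous ABC sampler gives each free worker a candidate drawn from a proposal fitted to the results received so far. Herold, Götz and Schug (2026), henceforth HGS, fit this proposal to the $k$ best particles. After the run they weight every particle against a mixture of a few past proposals, called snapshots. The weights therefore depend on later draws, through both the mixture and the bandwidth.

Theorem 1 of HGS shows that the resulting estimate tracks the ABC posterior tilted by a *fidelity ratio* $r_n$, the ratio of the true sampling mixture to the snapshot mixture. The authors name two limitations. The theorem applies only when the limiting bandwidth is positive, which excludes the exact posterior. Convergence of the estimate also rests on the unverified assumption that $r_n$ converges.

We address both limitations and make four contributions:

1. A tracking bound with an explicit rate, under weaker assumptions than those of HGS. It needs no bandwidth floor, no prior floor and no limit on the number of snapshots (Theorem 1, Corollary 2).
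2. A matching lower bound, valid for every sampler whose proposals are comparable to the prior (Theorem 3).
3. A proof that the fidelity assumption fails for the archive sampler with a fixed number of snapshots, together with a reporting rule that converges to the exact posterior (Theorem 4, Corollary 5).
4. A studentized central limit theorem at vanishing bandwidth, under asynchronous execution (Theorem 6).

## 2 Background and Related Work

Let $\pi$ be the prior density and $P(d\rho\mid\theta)$ the law of the simulated discrepancy $\rho\ge0$. A kernel $K_\epsilon$ defines
$$
L_\epsilon(\theta)=\int K_\epsilon(\rho)\,P(d\rho\mid\theta),\qquad
\pi^{r}_\epsilon(f)=\frac{\int f\,\pi L_\epsilon\, r}{\int \pi L_\epsilon\, r}.
$$
The ABC posterior $\pi_\epsilon$ is the case $r\equiv1$.

**Adaptive importance sampling.** Weighting against a mixture of proposals is due to Veach and Guibas (1995), and Cornuet et al. (2012) made it adaptive. Marin, Pudlo and Sedki (2019) prove consistency for a modified scheme whose proposals converge. Portier and Delyon (2018) and Delyon and Portier (2021) prove central limit theorems when each draw is weighted by its own proposal and the conditional variances converge. These results concern a fixed target. HGS allow arbitrary adaptation at a positive limiting bandwidth. They remark that their proof extends to $o(n/\log n)$ snapshots if the prior floor is kept fixed.

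**Vanishing bandwidths.** For independent draws, rejection ABC is a nearest-neighbor method. Keeping the best $N_n=o(n)$ draws is strongly consistent when $N_n/\log\log n\to\infty$ (Devroye, 1982; Biau, Cérou and Guyader, 2015). This threshold goes back to Kiefer (1972). Einmahl and Mason (2005) and Dony and Einmahl (2009) give bounds uniform in the bandwidth for independent data. Delattre and Gaïffas (2011) treat martingale noise with predictable weights, and express the rate through the observed local sample size, as we do. In our setting the draws are dependent and the weights are not predictable.

**Tools.** Our upper bound combines exponential supermartingales (Freedman, 1975), chaining with brackets (Ossiander, 1987; van de Geer, 1995) and a union bound over scales (see Howard et al., 2021). The lower bound uses a classical change of measure. The central limit theorem conditions on records, an adaptive counterpart of the conditioning on order statistics in Kaufmann and Reiss (1992) and Biau et al. (2015). HGS observed heuristically that their archive changes at the rate of records.

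## 3 Method

### 3.1 The archive sampler

The parameter space $\Theta\subset\mathbb R^d$ is a nondegenerate compact box, on which $\pi$ lies between two positive constants. Particles $\xi_i=(\theta_i,\rho_i)$ are numbered in launch order, and $\tilde q_i$ is the density from which $\theta_i$ is drawn.

By the *archive sampler* we mean Algorithm 1 of HGS. Call $i$ has received the results of a set $\mathcal H_i\subseteq\{1,\dots,i-1\}$. If $|\mathcal H_i|<k$, it samples the prior. Otherwise it samples a mixture of Gaussians truncated to $\Theta$ and centered on the *archive*, the $k$ members of $\mathcal H_i$ with the smallest discrepancies.

The common covariance is a multiple of the weighted archive covariance plus a jitter. Its spectrum lies in a fixed interval $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$. As the archive diameter tends to zero, it tends to a fixed matrix $\sigma_0^2I$, uniformly in the mixture weights. Unless stated otherwise, the rule that sets the mixture weights is arbitrary.

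### 3.2 Weights and the posterior estimate

For a bandwidth $\epsilon\in(0,\epsilon_0]$ and a positive denominator $q$, put
$$
W_i=\frac{\pi(\theta_i)K_\epsilon(\rho_i)}{q(\theta_i)},\qquad
S_n(\epsilon,q)=\sum_{i\le n}W_i,\qquad
\widehat\pi_{n,\epsilon,q}(f)=\frac{\sum_{i\le n}W_if(\theta_i)}{S_n(\epsilon,q)}.
$$
A ratio with zero denominator is set to zero. The true sampling mixture is $\bar q_n^\star=n^{-1}\sum_{i\le n}\tilde q_i$.

The reported pair $(\epsilon_n,\bar q_n)$ may depend on the whole run. For this pair we write $W_{i,n}$, $S_n$, $\widehat\pi_n$ and $r_n=\bar q_n^\star/\bar q_n$.

### 3.3 A reporting rule for the exact posterior

Choose integers $N_n\le n$ and $m_n$, and let $\rho_{(N_n)}$ be the $N_n$-th smallest of $\rho_1,\dots,\rho_n$. Report with
$$
\epsilon_n=\min\{\epsilon_0,\,2\rho_{(N_n)}\},\qquad
\bar q_n=\frac1{m_n}\sum_{s=1}^{m_n}\tilde q_{\tau_s},\tag{1}
$$
where the $\tau_s$ are uniform on $\{1,\dots,n\}$ and independent of each other and of the run. The rule uses the proposals as emitted, with exact truncation constants. It leaves the sampler unchanged. HGS already suggest reporting at an order statistic, with the rank held at $k$.

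## 4 Theoretical Analysis

Write $\Pi$ for the law of $(\theta,\rho)$ when $\theta\sim\pi$. The letters $c,C$ denote positive deterministic constants that may change from line to line. All proofs are in Appendix A.

**Assumptions.**

**Assumption 1 (kernel).** Each $K_\epsilon:[0,\infty)\to[0,1]$ is measurable, and there is $\ell:(0,\epsilon_0]\to\mathbb R$ with $\|K_\epsilon-K_{\epsilon'}\|_\infty\le|\ell(\epsilon)-\ell(\epsilon')|$.

**Assumption 2 (denominator class).** The denominator belongs to the class $\mathcal Q$ of functions $\lambda\pi+(1-\lambda)u$ with $\lambda\in[\delta,1]$. Here $u$ is a convex combination, of any length, of functions $\mathcal N(\cdot\,;x,\Sigma)/z$ with $x\in\Theta$, $\sigma_-^2I\preceq\Sigma\preceq\sigma_+^2I$ and $z\in[z_-,1]$. The constants $z_->0$ and $\delta\in[0,1]$ are fixed.

**Assumption 3 (execution model).** The sequence $(\xi_i)$ is adapted to a filtration $(\mathcal F_i)$. Given $\mathcal F_{i-1}$, the law of $\xi_i$ is $P_i(d\theta,d\rho)=\tilde q_i(\theta)\,d\theta\,P(d\rho\mid\theta)$.

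The hypotheses of Theorem 1 of HGS imply all three:

- Their local Lipschitz condition gives Assumption 1, with $\ell(\epsilon)$ the sup-norm length of $t\mapsto K_t$ on $[\epsilon,\epsilon_0]$.
- We take $z_-$ small enough to admit both the exact truncation constants and their product-of-marginals approximation.
- HGS derive Assumption 3 from their model of asynchronous execution.

For the Gaussian kernel $e^{-\rho^2/2\epsilon^2}$ and the Epanechnikov kernel $(1-\rho^2/\epsilon^2)_+$, differentiation in $\log\epsilon$ shows that
$$
\ell(\epsilon)=2\log(\epsilon_*/\epsilon)\tag{2}
$$
is admissible for any fixed $\epsilon_*>0$. We take $\epsilon_*=\epsilon_0$ unless stated otherwise.

Two constants describe $\mathcal Q$. The first is $B=\sup_{q\in\mathcal Q}\|\pi/q\|_\infty$, which is at most $1/\delta$ when $\delta>0$. For the second, let $e^{H_j}$ be the least size of a partition of $\{\pi/(Bq):q\in\mathcal Q\}$ into sets of sup-norm diameter at most $2^{-j}$, and put $\Gamma=\sum_{j\ge1}2^{-j}H_j$. Both constants are finite even when $\delta=0$ (Lemma 7).

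**Theorem 1 (tracking at every bandwidth).** *Let Assumptions 1–3 hold, let $f$ be bounded and measurable, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all $n\ge1$, $\epsilon\in(0,\epsilon_0]$ and $q\in\mathcal Q$ with $S=S_n(\epsilon,q)>0$,*
$$
\Bigl|\widehat\pi_{n,\epsilon,q}(f)-\pi_\epsilon^{\bar q_n^\star/q}(f)\Bigr|\le24\,\|f\|_\infty\sqrt{\frac{B\Lambda}{S}},\tag{3}
$$
*where*
$$
\Lambda=5+2\Gamma+\log\frac1\alpha+\log\bigl(2+|\ell(\epsilon)|\bigr)+\log\log(e+S/B).
$$

The bound depends on the run only through the observed total weight. It places no condition on the simulator or on the adaptation. Since it is simultaneous, the stopping time, bandwidth and denominator may all be chosen after seeing the data.

**Corollary 2 (almost sure tracking).** *Let Assumptions 1–3 hold and let $f$ be bounded and measurable. Then $\widehat\pi_n(f)-\pi^{r_n}_{\epsilon_n}(f)\to0$ almost surely on the event*
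$$
S_n\big/\log\bigl(2+|\ell(\epsilon_n)|\bigr)\longrightarrow\infty.\tag{4}
$$

HGS require $\lim\epsilon_n>0$ and $\liminf S_n/n>0$. At a positive limiting bandwidth, (4) asks only that $S_n\to\infty$. At a vanishing bandwidth with (2), it asks that $S_n/\log\log(1/\epsilon_n)\to\infty$.

**The threshold is sharp.** From here on we take $\delta=0$, which gives the largest class $\mathcal Q$, and add one assumption.

**Assumption 4 (regularity).** The kernel is Gaussian or Epanechnikov, and $c\pi\le\tilde q_i\le C\pi$ for all $i$. There are $p>0$ and a finite nonzero measure $\mu$ such that, for every Borel $D\subseteq\Theta$,
$$
t^{-p}\,\Pi(\theta\in D,\ \rho\le t)\longrightarrow\mu(D)\qquad(t\downarrow0).
$$

We call $\pi_0=\mu/\mu(\Theta)$ the *exact posterior*. It is absolutely continuous. The archive sampler satisfies the bounds on $\tilde q_i$, because $\Theta$ is compact and the covariance spectrum is bounded on both sides.

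The limit holds in the usual ABC setting. Suppose $\rho$ is the Euclidean distance between simulated and observed summaries in $\mathbb R^p$. Suppose the summary density given $\theta$ is uniformly bounded and continuous at the observation, where the marginal density is positive. Dominated convergence then gives the limit, and $\pi_0$ is the posterior given the observed summaries.

**Theorem 3 (exact order of the tracking error).** *Let Assumptions 1–4 hold. Let $\epsilon_n$ be deterministic with $\nu_n:=n\epsilon_n^p\to\infty$, and let $f=\mathbf 1_D$ with $0<\pi_0(D)<1$. For any choice of denominators $\bar q_n\in\mathcal Q$, almost surely,*
$$
c\le\limsup_{n\to\infty}\frac{|\widehat\pi_n(f)-\pi^{r_n}_{\epsilon_n}(f)|}{\min\{1,\sqrt{\log\log n/\nu_n}\}}\le C.
$$
*Moreover, almost surely $S_n\ge c\nu_n-C\log\log n$ for all large $n$. The constants do not depend on the sequence $(\epsilon_n)$.*

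Take $\nu_n=a\log\log n$. By increasing $a$, we can make $\liminf S_n/\log\log(1/\epsilon_n)$ exceed any given constant, and tracking still fails almost surely. The divergence in (4) therefore cannot be replaced by any finite lower bound.

**Fidelity with a fixed number of snapshots.** The denominator of HGS has the form
$$
\bar q_n=\lambda_n\pi+(1-\lambda_n)\Bigl(\alpha_{0,n}q_0+\sum_{s=1}^m\alpha_{s,n}q_{s,n}\Bigr),\tag{5}
$$
with $m$ fixed and with $\lambda_n$ and the convex weights $\alpha_{s,n}$ almost surely convergent. Here $q_0$ is the first archive proposal. The snapshot $q_{s,n}$ is built, with either normalizer, from the history at time $u_sn+o(n)$, for fixed $0<u_1\le\dots\le u_m\le1$.

We say that *delays are sublinear* if, almost surely, each history used at time $i$ by a worker or a snapshot contains all indices up to $i-o(i)$ and none beyond $i+o(i)$.

**Theorem 4 (failure of fidelity).** *Consider the archive sampler with sublinear delays and denominator (5), under Assumptions 1–4. Almost surely, $r_n$ has no uniform limit. There is also a deterministic continuous $f$ such that $\widehat\pi_n(f)$ has no limit, almost surely on the event that $\epsilon_n$ converges and (4) holds. Up to a null set, this event contains $\{\lim\epsilon_n>0\}$.*

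Thus the fidelity assumption of HGS (their Assumption 5) fails for this sampler, even with a bandwidth floor. The archive is renewed on the time scale $n$, and it can leave a region and return between two snapshots. The reporting rule (1) removes the problem.

**Corollary 5 (exact posterior).** *Let Assumptions 1–4 hold with every $\tilde q_i\in\mathcal Q$, as for the archive sampler. Report by (1) with $N_n/n\to0$. For every bounded measurable $f$, we have $\widehat\pi_n(f)\to\pi_0(f)$*

- *in probability, if $N_n\to\infty$ and $m_n\to\infty$;*
- *almost surely, if $N_n/\log\log n\to\infty$ and $m_n/\log n\to\infty$.*

These conditions on $N_n$ are the classical ones for independent rejection ABC.

**Error bars without convergent proposals.** Fix an integer $\kappa\ge1$ and $\gamma\in(0,1/2)$. Let $t_i$ be the $\kappa$-th smallest of $\rho_1,\dots,\rho_{i-1}$, with $t_i=\infty$ for $i\le\kappa$. Call $i$ a *record* if $\rho_i<t_i$. Call it *quiet* if there is no record in $[i-i^\gamma,i)$.

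**Assumption 5 (adaptation at records).** There is an $\mathcal F_{i-1}$-measurable state $X_i$ with $X_{i+1}=X_i$ unless $i$ is a record. There are deterministic measurable maps $Q$ and $\Phi$, where the values of $Q$ are densities between $c\pi$ and $C\pi$. Almost surely, every sufficiently large quiet $i$ satisfies $\tilde q_i=Q(X_i)$, and also $X_{i+1}=\Phi(X_i,\xi_i)$ if $i$ is a record.

At calls that are not quiet, proposals may depend on runtimes and message order in any way consistent with Assumption 4. Appendix A.7 verifies Assumption 5 for the archive sampler with bounded delays and an order-statistic scheduler.

**Theorem 6 (studentized limit).** *Let Assumptions 3–5 hold. Let $\epsilon_n\to0$, $1\le m_n\le n$ and $\lambda_n\in[0,1]$ be deterministic, with $\nu_n=n\epsilon_n^p\to\infty$. Use*
$$
\bar q_n=\lambda_n\pi+\frac{1-\lambda_n}{m_n}\sum_{s=1}^{m_n}\tilde q_{\lceil sn/m_n\rceil}.
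$$
*For bounded measurable $f$ with $\operatorname{Var}_{\pi_0}f>0$, put $\widehat\sigma_n^2=S_n^{-2}\sum_{i\le n}W_{i,n}^2\bigl(f(\theta_i)-\widehat\pi_n(f)\bigr)^2$. Then $c\le\nu_n\widehat\sigma_n^2\le C$ with probability tending to one, and*
$$
\frac{\widehat\pi_n(f)-\pi^{r_n}_{\epsilon_n}(f)}{\widehat\sigma_n}\Longrightarrow\mathcal N(0,1).\tag{6}
$$
*Furthermore,*
$$
\|r_n-1\|_\infty=O_P\Bigl(\lambda_n+\frac{\log(2m_n)}{m_n}+n^{\gamma-1}\Bigr).\tag{7}
$$
*Hence (6) holds with center $\pi_{\epsilon_n}(f)$ whenever $\lambda_n+\log(2m_n)/m_n=o(\nu_n^{-1/2})$.*

Theorem 6 does not use Assumption 2, so the proposals need not be Gaussian mixtures or even continuous.

## 5 Discussion

The results suggest three changes to reporting.

*Let the reporting rank grow.* HGS observe that their schedule leaves only $O(k)$ particles with appreciable weight. Corollary 5 shows that a very slowly growing rank already gives consistency, without the permanent bias of a bandwidth floor.

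*Let the number of snapshots grow.* A fixed number gives an estimate with no limit. Taking $m_n=\lceil\log^2n\rceil$ in (1) suffices for almost sure convergence and costs $O(nk\log^2n)$ component evaluations.

*Report the usual importance-sampling standard error.* It is valid under Theorem 6. Suppose also that $\rho$ is a Euclidean distance in $\mathbb R^p$, and that the summary density and its first two derivatives are bounded uniformly in $\theta$. A Taylor expansion and the symmetry of the kernel give $\pi_\epsilon(f)-\pi_0(f)=O(\epsilon^2)$. With enough snapshots and a negligible prior share, $\epsilon_n=n^{-1/(p+4)}$ then yields
$$
\widehat\pi_n(f)-\pi_0(f)=O_P\bigl(n^{-2/(p+4)}\bigr).
$$
This is the rate of optimally tuned rejection ABC (Barber, Voss and Webster, 2015). If instead $n^{-1/p}\ll\epsilon_n\ll n^{-1/(p+4)}$, then (6) gives asymptotically exact confidence intervals for $\pi_0(f)$.

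## 6 Limitations

The constants depend on $d$ and $\sigma_-$. They can be extremely large for the small jitter used by HGS, so (3) is not a practical numerical certificate there. Likewise, Theorem 4 uses excursions that are rare for large $k$, and does not contradict the small finite-run errors they measure.

Theorem 1 and Corollary 2 cover the HGS implementation as they describe it. Our statements about the archive sampler omit its two numerical safeguards, the rejection cap and the underflow redraw. Theorem 6 is proved for deterministic reporting bandwidths, and we have not verified Assumption 5 for their effective-sample-size scheduler.

## 7 Conclusion

Tracking in generation-free ABC needs only a total weight that outgrows an iterated logarithm of the inverse bandwidth, and this requirement is sharp. With a fixed number of snapshots the archive estimate has no limit. Slowly increasing the snapshot count and the reporting rank makes the same sampler consistent for the exact posterior.

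## Appendix A: Proofs

### A.1 Setting

For bounded measurable $h(\theta,\rho)$, write $P_ih=\int h\,dP_i$ and
$$
A_n(h)=\sum_{i\le n}P_ih,\qquad M_n(h)=\sum_{i\le n}h(\xi_i)-A_n(h).
$$
These quantities are defined for all $h$ at once, so they may be evaluated at a random $h$. Put $w_{\epsilon,q}(\theta,\rho)=\pi(\theta)K_\epsilon(\rho)/(Bq(\theta))$, which takes values in $[0,1]$. Assumption 3 gives
$$
A_n(w_{\epsilon,q}f)=\frac nB\int f\,\pi L_\epsilon\,\frac{\bar q_n^\star}{q},
\qquad\text{so}\qquad
\pi_\epsilon^{\bar q_n^\star/q}(f)=\frac{A_n(w_{\epsilon,q}f)}{A_n(w_{\epsilon,q})}.\tag{8}
$$

We use Lévy's conditional Borel–Cantelli lemma in the following form. If events $E_j$ are adapted to a filtration $(\mathcal G_j)$ and $\sum_j\mathbb P(E_j\mid\mathcal G_{j-1})=\infty$ almost surely, then almost surely infinitely many $E_j$ occur.

**Lemma 7 (the denominator class).** *The class $\mathcal Q$ is convex and totally bounded in sup norm, and its members lie between two positive constants. Both $B$ and $\Gamma$ are finite.*

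*Proof.* Convexity is immediate. By compactness, the functions $\mathcal N(\cdot\,;x,\Sigma)/z$ have a common positive lower bound on $\Theta$. They and their partial derivatives of order at most $2d$ are also uniformly bounded. Convex combinations $u$ inherit these bounds.

By the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1), a bounded subset of $C^{2d}(\Theta)$ has a sup-norm $\eta$-net of log-cardinality at most $C\eta^{-1/2}$. The maps $(\lambda,u)\mapsto q$ and $q\mapsto\pi/q$ are Lipschitz, the second because $q$ is bounded below. Hence $H_j\le C2^{j/2}$. ∎

**Lemma 8 (chaining from below).** *Let $(\xi_i)$ be any adapted sequence, with conditional laws $P_i$. Let $\mathcal W$ be a class of measurable $[0,1]$-valued functions. Suppose that for each $j\ge1$ it has a partition into at most $e^{h_j}<\infty$ sets of sup-norm diameter at most $2^{-j}$. Fix a measurable $f$ with $|f|\le1$, and fix $a\in(0,1]$ and $x>0$. With probability at least $1-2e^{-x}$, for all $n$ and all $w\in\mathcal W$,*
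$$
|M_n(wf)|\le aA_n(w)+\frac1a\Bigl(2x+4+4\sum_{j\ge1}2^{-j}h_j\Bigr).
$$

*Proof.* First fix one function $0\le\Delta\le b$. The variable $Y=\pm(a/b)(\Delta f)(\xi_i)$ satisfies $|Y|\le1$ and $Y^2\le(a^2/b)\Delta(\xi_i)$. Since $e^Y\le1+Y+Y^2$, the process
$$
\exp\bigl\{\pm(a/b)M_n(\Delta f)-(a^2/b)A_n(\Delta)\bigr\}
$$
is a nonnegative supermartingale started at one. By Ville's maximal inequality, for any $z>0$, with probability at least $1-2e^{-z}$,
$$
|M_n(\Delta f)|\le aA_n(\Delta)+bz/a\qquad\text{for all }n.\tag{9}
$$

Refine the partitions so that they are nested. Level $j$ then has at most $e^{h_1+\dots+h_j}$ cells. For $w\in\mathcal W$, let $w_j$ be the pointwise infimum of its level-$j$ cell, and let $w_0=0$. This infimum is measurable, because each cell is separable in sup norm. The increment $\Delta_j=w_j-w_{j-1}$ depends only on the level-$j$ cell, and
$$
0\le\Delta_j\le2^{1-j},\qquad\sum_{j\ge1}\Delta_j=w\quad\text{uniformly}.
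$$

Apply (9) to every level-$j$ increment, with $b=2^{1-j}$ and $z=z_j=x+j+h_1+\dots+h_j$. The total failure probability is at most $\sum_j2e^{-x-j}\le2e^{-x}$. Now sum over $j$, using
$$
\sum_jA_n(\Delta_j)=A_n(w),\qquad \sum_j2^{1-j}z_j=2x+4+4\sum_j2^{-j}h_j.\qquad∎
$$

Because the increments are nonnegative, their variance terms add up to $aA_n(w)$ however small $A_n(w)$ is. This is what permits a vanishing bandwidth.

**Lemma 9 (small bandwidths).** *Let Assumptions 3 and 4 hold and let $\pi_0(D)>0$. For all $i$ and all $\epsilon\le\epsilon_0$,*
$$
P_i(\theta\in D,\ \rho\le\epsilon/2)\ge c\,\epsilon^p,\qquad P_i(\rho\le\epsilon)+P_iK_\epsilon\le C\epsilon^p,
$$
*with $c$ depending on $D$. For bounded measurable $h(\theta)$, we have $t^{-p}\Pi(h\mathbf 1_{\rho\le t})\to\mu(h)$ as $t\downarrow0$, and $\epsilon\mapsto\pi_\epsilon(h)$ is continuous on $[0,\epsilon_0]$.*

*Proof.* The limit for $h$ follows from Assumption 4 by uniform approximation with simple functions. That assumption and monotonicity in $t$ give $\Pi(\rho\le t)\le Ct^p$ for all $t$, and $\Pi(\theta\in D,\rho\le t)\ge ct^p$ for $t\le\epsilon_0$.

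Both kernels can be written as $K_\epsilon(\rho)=\mathbb P(\rho\le\epsilon U)$, where $U>0$ is a random variable with all moments finite. Hence $\Pi K_\epsilon\le C\epsilon^p$. By dominated convergence, $\epsilon^{-p}\Pi(hK_\epsilon)\to\mathbb E[U^p]\,\mu(h)$, which gives continuity at zero. Continuity elsewhere follows from (2). The bounds transfer from $\Pi$ to $P_i$ because $c\pi\le\tilde q_i\le C\pi$. ∎

### A.2 Proof of Theorem 1 and Corollary 2

We apply Lemma 8 on unit blocks of $\ell$ and at dyadic values of $a$, and then choose $a$ from the observed weight. Assume $\|f\|_\infty\le1$.

For $\beta\in\mathbb Z$, let
$$
\mathcal W_\beta=\{w_{\epsilon,q}:\ \beta\le\ell(\epsilon)<\beta+1,\ q\in\mathcal Q\}.
$$
Cut $[\beta,\beta+1)$ into $2^{j+1}$ equal intervals, and use the partition that defines $H_{j+1}$. This shows that Lemma 8 applies with $h_j=(j+1)\log2+H_{j+1}$. Thus $\sum_j2^{-j}h_j\le3\log2+2\Gamma$.

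Apply the lemma to the test functions $f$ and $1$, for every $\beta\in\mathbb Z$ and every integer $l\ge1$, with
$$
a=2^{-l},\qquad x=\log(16/\alpha)+2\log l+2\log(1+|\beta|).
$$
The total failure probability is at most $(\alpha/4)\sum_ll^{-2}\sum_\beta(1+|\beta|)^{-2}<\alpha$. Outside the failure event, for all $n$, $l$ and $w=w_{\epsilon,q}$,
$$
\max\{|M_n(wf)|,|M_n(w)|\}\le2^{-l}A_n(w)+2^lR_l,\tag{10}
$$
where
$$
R_l=4\bigl[5+2\Gamma+\log(1/\alpha)+\log(2+|\ell(\epsilon)|)+\log l\bigr].
$$

Fix $n,\epsilon,q$. Write $s=S/B=A_n(w)+M_n(w)$ and $y=\sqrt{\Lambda/s}$. If $y\ge1/4$, then (3) is trivial. Otherwise choose $l$ with $y<a=2^{-l}\le2y$. Then $a<1/2$ and $2^l\le\sqrt s$, so $l\le\log(e+s)$. It follows that $R_l\le4\Lambda$ and $R_l/a\le4ys<s$.

By (10), $|s-A_n(w)|\le aA_n(w)+R_l/a$. This forces $0<A_n(w)\le2s+2R_l/a$. The right side of (10) is therefore at most $2as+2R_l/a\le12ys$. By (8),
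$$
\Bigl|\widehat\pi_{n,\epsilon,q}(f)-\pi_\epsilon^{\bar q_n^\star/q}(f)\Bigr|
=\frac1s\Bigl|M_n(wf)-\frac{A_n(wf)}{A_n(w)}M_n(w)\Bigr|\le24y.
$$
This proves the theorem.

Almost surely, (10) and (3) hold for some $\alpha\in\{1/2,1/3,\dots\}$. Condition (4) implies $S_n\to\infty$ and $\Lambda/S_n\to0$, which proves the corollary. ∎

The unnormalized statement in Theorem 1 of HGS also follows. If $\ell(\epsilon_n)$ stays bounded, then (10) and $A_n\le n$ give $\limsup_n|M_n(w_{\epsilon_n,\bar q_n}f)|/n\le2^{-l}$ for every $l$.

### A.3 Proof of Theorem 3

*Upper bound.* Eventually $\nu_n\ge1$, so $|\ell(\epsilon_n)|\le C\log n$. Also $S_n\le Bn$. Almost surely, therefore, (3) and (10) hold with $\Lambda\le3\log\log n$ for all large $n$. Lemma 9 gives $A_n(w_{\epsilon_n,\bar q_n})\ge c\nu_n$, and (10) with $l=1$ gives
$$
S_n\ge c\nu_n-C\log\log n.
$$
When $\nu_n/\log\log n$ exceeds a large enough constant, (3) bounds the error by $C\sqrt{\log\log n/\nu_n}$. Otherwise the trivial bound of one suffices.

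*Lower bound.* We shift a little mass into $D$ during the second half of the run, and show that the likelihood ratio of this shift has a small second moment. Let $n=2^j$, $\epsilon=\epsilon_n$ and $\nu=\nu_n$. Put
$$
\eta=c_1\min\{1,\sqrt{\log j/\nu}\},\qquad E_+=D\times[0,\epsilon/2],\qquad E_-=D^c\times[0,\epsilon/2],
$$
where $c_1>0$ is a small constant. For $n/2<i\le n$, define
$$
v_i=\eta\epsilon^p\Bigl(\frac{\mathbf 1_{E_+}(\xi_i)}{P_i(E_+)}-\frac{\mathbf 1_{E_-}(\xi_i)}{P_i(E_-)}\Bigr),\qquad Z_j=\prod_{n/2<i\le n}(1+v_i).
$$
The $v_i$ are conditionally centered. By Lemma 9, $|v_i|\le1/2$ for small $c_1$, and $\mathbb E[v_i^2\mid\mathcal F_{i-1}]\le C\eta^2\epsilon^p$. Reducing $c_1$ if necessary,
$$
\mathbb E[Z_j^2\mid\mathcal F_{n/2}]\le e^{C\eta^2\nu}\le j.\tag{11}
$$

Let $\mathbb P'_j$ be the probability with density $Z_j$. It agrees with $\mathbb P$ on $\mathcal F_{n/2}$. Write $A'_n$ for the compensator under $\mathbb P'_j$. Every $w=w_{\epsilon,q}$ is at least $c$ on $E_+$, so
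$$
A'_n(w\mathbf 1_D)\ge A_n(w\mathbf 1_D)+c\eta\nu,\qquad A'_n(w\mathbf 1_{D^c})\le A_n(w\mathbf 1_{D^c}).
$$
All four compensators lie in $[c\nu,C\nu]$. Hence, uniformly in $q\in\mathcal Q$,
$$
\frac{A'_n(w\mathbf 1_D)}{A'_n(w)}\ge\frac{A_n(w\mathbf 1_D)}{A_n(w)}+2c_2\eta
$$
for some constant $c_2>0$.

Apply Lemma 8 under $\mathbb P'_j$ to the class $\{w_{\epsilon,q}:q\in\mathcal Q\}$, with $a=\nu^{-1/2}$ and test functions $f$ and $1$. It shows that $\widehat\pi_{n,\epsilon,q}(f)$ differs from $A'_n(wf)/A'_n(w)$ by $O(\nu^{-1/2})$ in $\mathbb P'_j$-probability, uniformly in $q$. Since $\eta\sqrt\nu\to\infty$, the event
$$
G_j=\Bigl\{\widehat\pi_{n,\epsilon,q}(f)-\pi_\epsilon^{\bar q_n^\star/q}(f)\ge c_2\eta\ \text{ for all }q\in\mathcal Q\Bigr\}
$$
satisfies $\mathbb P'_j(G_j)\to1$. It belongs to $\mathcal F_n$ because $\mathcal Q$ is separable.

Let $Y_j=\mathbb E[Z_j\mathbf 1_{G_j}\mid\mathcal F_{n/2}]\in[0,1]$. Then $\mathbb EY_j\to1$. By Cauchy–Schwarz and (11),
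$$
\mathbb P(G_j\mid\mathcal F_{2^{j-1}})\ge Y_j^2/j.
$$
Since $Y_j^2\to1$ in $L^1$, we have $(\log J)^{-1}\sum_{j\le J}Y_j^2/j\to1$ in $L^1$. The partial sums increase with $J$, so they diverge almost surely. By Lévy's lemma, infinitely many $G_j$ occur. Finally, $\log\log2^j\sim\log j$. ∎

### A.4 Proof of Theorem 4

We construct two archive paths that look the same at every snapshot and show that each occurs infinitely often.

Choose distinct points $x,y$ in the support of $\pi_0$. For $z\in\{x,y\}$, let $\varphi_z$ be the density of $\mathcal N(z,\sigma_0^2I)$ truncated to $\Theta$. When all archive members approach $z$, both the emitted density and the snapshot approach $\varphi_z$ uniformly, whatever the mixture weights. This holds for either normalizer, since both are continuous and they agree at a diagonal covariance.

Put $b=u_1/2$, and fix $z\in\{x,y\}$ and $\eta\in(0,b)$. Let $n=n_j=2^{j^2}$ and $t=n^{-1/p}$. Let $E_j$ be the event that exactly $2k$ indices in $(2n_{j-1},2n]$ have $\rho_i\le t$, arranged as follows:

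- $k$ lie in $I_1=(2n_{j-1},\eta n]$ and have $|\theta_i-z|<\eta$ and $t/2<\rho_i\le t$;
- $k$ lie in $I_2=(bn,(b+\eta)n]$ and have $|\theta_i-x|<\eta$ and $\rho_i\le t/2$.

By Assumption 4, for large $j$ each of these two outcomes has conditional probability at least $c_\eta/n$ at every call. The outcome $\rho_i\le t$ has conditional probability at most $C/n$. Summing over the possible positions gives
$$
\mathbb P(E_j\mid\mathcal F_{2n_{j-1}})\ge\binom{|I_1|}{k}\binom{|I_2|}{k}\Bigl(\frac{c_\eta}{n}\Bigr)^{2k}\Bigl(1-\frac Cn\Bigr)^{2n}.
$$
The right side is bounded away from zero for large $j$. By Lévy's lemma, infinitely many $E_j$ occur. The probability that some $i\le2n_{j-1}$ has $\rho_i\le t$ is at most $Cn_{j-1}/n_j$. This is summable, so almost surely that happens for only finitely many $j$.

Consider a large $j$ for which $E_j$ occurs. Delays are sublinear, so the following hold.

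- Calls in $(\eta n+o(n),bn]$ have their archive within $\eta$ of $z$.
- Calls in $((b+\eta)n+o(n),n]$ have their archive within $\eta$ of $x$.
- Every snapshot $q_{s,n}$ has its archive within $\eta$ of $x$, because $u_1>b+\eta$.

Let $\eta\to0$ along a sequence and take a diagonal subsequence. Almost surely, for each $z\in\{x,y\}$ there is a subsequence along which, uniformly,
$$
\bar q_n^\star\to b\varphi_z+(1-b)\varphi_x,\qquad
\bar q_n\to\bar q:=\lambda\pi+(1-\lambda)\bigl(\alpha_0q_0+(1-\alpha_0)\varphi_x\bigr).
$$
Here $\lambda=\lim\lambda_n$ and $\alpha_0=\lim\alpha_{0,n}$, so $\bar q$ does not depend on $z$.

Set $r=\varphi_x/\bar q$ and $f=\varphi_y/\varphi_x$. Then $r$ and $r(1-b+bf)$ are both uniform limit points of $r_n$. They differ, because $\log f$ is a nonconstant affine function. This proves the first claim.

Now suppose that $\epsilon_n\to\epsilon_\infty\ge0$ and that (4) holds. Let $\varpi$ be the probability measure proportional to $r\,\pi_{\epsilon_\infty}$. By Corollary 2 and Lemma 9, $\widehat\pi_n(f)$ has two limit points whose difference is
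$$
\frac{\varpi\bigl(f(1-b+bf)\bigr)}{\varpi(1-b+bf)}-\varpi(f)=\frac{b\operatorname{Var}_\varpi f}{1-b+b\,\varpi(f)}.
$$
This is positive, since $\varpi$ is absolutely continuous and the level sets of $f$ are null.

Finally, Lemma 9 and the strong law for bounded martingale differences show that, almost surely,
$$
\liminf_n\frac1n\#\{i\le n:\rho_i\le t\}>0\qquad\text{for every }t>0.\tag{12}
$$
On $\{\epsilon_\infty>0\}$ this gives $\liminf S_n/n>0$, and hence (4). ∎

### A.5 Proof of Corollary 5

*Fidelity.* Partition $\mathcal Q$ into finitely many Borel cells of diameter at most $\eta$. For each cell, compare its frequency among the $m_n$ sampled densities with its frequency among $\tilde q_1,\dots,\tilde q_n$. Conditionally on the run, Hoeffding's inequality bounds the probability of a difference above $\eta'$ by $2e^{-2m_n\eta'^2}$.

Since $\mathcal Q$ is bounded and $\eta,\eta'$ are arbitrary, $\|\bar q_n-\bar q_n^\star\|_\infty\to0$. The convergence holds in probability if $m_n\to\infty$, and almost surely if $m_n/\log n\to\infty$. As $\bar q_n$ is bounded below, $\|r_n-1\|_\infty\to0$ in the same sense.

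*Bandwidth.* By (12) and $N_n/n\to0$, we have $\epsilon_n\to0$ almost surely. Lemma 9 then gives $\pi^{r_n}_{\epsilon_n}(f)\to\pi_0(f)$ in the required sense. Eventually $N_n$ particles have $\rho_i\le\epsilon_n/2$, so $S_n\ge cN_n$.

*Almost sure tracking.* By Lemma 9, all $\rho_i$ are almost surely positive, and $\mathbb P(\rho_i\le i^{-2/p})\le Ci^{-2}$. By Borel–Cantelli, $\epsilon_n\ge n^{-2/p}$ eventually. Hence $N_n/\log\log n\to\infty$ implies (4), and Corollary 2 applies.

*Tracking in probability.* For each $n$, use (2) with $\epsilon_*=(N_n/n)^{1/p}$. For fixed $u>0$ and large $n$, the count $\#\{i\le n:\rho_i\le u\epsilon_*\}$ has compensator in $[cu^pN_n,Cu^pN_n]$. Its martingale part has variance at most $Cu^pN_n$. By Chebyshev's inequality, $\epsilon_n/\epsilon_*$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Theorem 1 now bounds the tracking error by $O_P(\sqrt{\log\log N_n/N_n})$. ∎

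### A.6 Proof of Theorem 6

**Lemma 10 (records are rare).** *Under Assumptions 3 and 4, there is a nonincreasing predictable sequence $b_i$ with $\mathbb Eb_i^2\le C/i^2$ and the following property. A fresh draw from any $\mathcal F_{i-1}$-measurable density bounded by $C\pi$ has $\rho<t_i$ with conditional probability at most $b_i$. Consequently,*
$$
\mathbb P(i\text{ is a record})\le C/i,\qquad\mathbb P(i\text{ is not quiet})\le Ci^{\gamma-1}.
$$

*Proof.* Take $b_i=C\,\Pi(\rho<t_i)$. For $y\in(0,1)$, let $u_y=\inf\{u:\Pi(\rho\le u)\ge y\}$. If $\Pi(\rho<t_i)>y$, then $t_i>u_y$, so the count $N=\#\{j<i:\rho_j\le u_y\}$ is less than $\kappa$. Each draw contributes to $N$ with conditional probability at least $cy$. Therefore
$$
\mathbb P\bigl(\Pi(\rho<t_i)>y\bigr)\le2^\kappa\,\mathbb E2^{-N}\le2^\kappa e^{-cy(i-1)/2}.
$$
Integrating against $2y\,dy$ gives the second-moment bound. The remaining claims follow from $\mathbb Eb_i\le C/i$ and a union bound. ∎

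Write $\epsilon,\nu,m$ for $\epsilon_n,\nu_n,m_n$, and put $n_0=\lceil n/\nu\rceil$. Then $n_0\to\infty$, $n_0\epsilon^p=O(1)$, and $\nu\le n$ eventually. The weights are bounded above and below by constant multiples of $K_\epsilon(\rho_i)$. Lemma 9 and Chebyshev's inequality therefore give
$$
\mathbb P(c\nu\le S_n\le C\nu)\to1.\tag{13}
$$

**Step 1: removing the asynchrony.** For each $n$, we construct a comparison run, marked by primes. It shares the first $n_0$ particles and proposals with the actual run, and $X'_{n_0+1}=X_{n_0+1}$. For $i>n_0$, proceed as follows.

1. Set $\tilde q'_i=Q(X'_i)$.
2. If $\tilde q'_i=\tilde q_i$ almost everywhere, set $\xi'_i=\xi_i$. Otherwise draw $\xi'_i$ from $\tilde q'_i$ and the simulator, using independent auxiliary randomness.
3. If $i$ is a record of the comparison run, set $X'_{i+1}=\Phi(X'_i,\xi'_i)$. Otherwise set $X'_{i+1}=X'_i$.

Both runs satisfy Assumptions 3 and 4 in their joint filtration.

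Let $\Omega_n$ be the event that the identities of Assumption 5 hold at all quiet $i>n_0$, and that no non-quiet $i>n_0$ has $\min(\rho_i,\rho'_i)<t_i$. Here quietness refers to the actual run. The first requirement holds with probability tending to one. Since $b_i\le b_j$ for $j<i$, the second fails with probability at most
$$
\sum_{i>n_0}\ \sum_{i-i^\gamma\le j<i}\mathbb E\bigl[2b_j\mathbf 1\{j\text{ is a record}\}\bigr]
\le\sum_{i>n_0}\ \sum_{i-i^\gamma\le j<i}2\,\mathbb Eb_j^2\le Cn_0^{\gamma-1}.
$$
Thus $\mathbb P(\Omega_n)\to1$.

On $\Omega_n$, induction shows that the two runs always have the same state and the same $\kappa$ smallest discrepancies. Indeed, at a quiet call they use the same proposal, particle and update. At any other call, neither run has a record. So on $\Omega_n$ the runs differ only at non-quiet calls.

By Lemma 10, the expected fraction of non-quiet snapshot indices is at most
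$$
\frac Cm\sum_{s=1}^m(sn/m)^{\gamma-1}\le Cn^{\gamma-1}.
$$
The same bound holds for the fraction of non-quiet calls among all $i\le n$. Hence
$$
\|\bar q_n-\bar q'_n\|_\infty+\|\bar q_n^\star-\bar q_n^{\star\prime}\|_\infty=O_P(n^{\gamma-1}).
$$
Quietness is predictable. By Lemma 9, the sum of $K_\epsilon(\rho_i)+K_\epsilon(\rho'_i)$ over non-quiet $i\le n$ therefore has expectation at most $C\nu n^{\gamma-1}$.

Combine these bounds with (13) for both runs. The two values of $\widehat\pi_n(f)$ differ by $O_P(n^{\gamma-1})$, and so do the two values of $\pi^{r_n}_{\epsilon_n}(f)$. This is $o_P(\nu^{-1/2})$, because $\gamma<1/2$. The two values of $\nu\widehat\sigma_n^2$ differ by $o_P(1)$. It suffices to prove (6) and the variance bounds for the comparison run, and we drop the primes in Steps 2 and 3.

**Step 2: conditioning on the records.** For $n_0<i\le n$, let $\chi_i=\xi_i$ if $i$ is a record, and let $\chi_i$ be a blank symbol otherwise. Let $\mathcal R$ be generated by $\mathcal F_{n_0}$ and these $\chi_i$, and let $J$ be the set of blank indices.

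Both $P_i$ and $t_i$ are functions of $\mathcal F_{n_0}$ and the earlier $\chi$'s. The law of the run therefore factorizes: one may first generate all the $\chi_i$ sequentially, and then fill in the blanks independently. Given $\mathcal R$, the particles $(\xi_i)_{i\in J}$ are thus independent, with laws
$$
P_i^\circ=P_i(\,\cdot\mid\rho\ge t_i).
$$

The denominator $\bar q_n$ and the center $\pi^{r_n}_\epsilon(f)$ are $\mathcal R$-measurable. So is the function
$$
\psi(\theta,\rho)=\frac{\pi(\theta)K_\epsilon(\rho)}{\bar q_n(\theta)}\bigl(f(\theta)-\pi^{r_n}_\epsilon(f)\bigr).
$$
It satisfies $|\psi|\le CK_\epsilon$. By the definition of the center,
$$
\sum_{i\le n}P_i\psi=0,\qquad\sum_{i\le n}\psi(\xi_i)=S_n\bigl(\widehat\pi_n(f)-\pi^{r_n}_\epsilon(f)\bigr).\tag{14}
$$

For $h=\psi$ and for $h=\psi^2$, we have
$$
\sum_{i\le n}h(\xi_i)=\sum_{i\in J}h(\xi_i)+O_P(\log\nu),\qquad
\sum_{i\le n}P_ih=\sum_{i\in J}P_i^\circ h+O_P(\log\nu).\tag{15}
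$$
There are three sources of error in (15):

- The indices $i\le n_0$ contribute $O_P(n_0\epsilon^p)=O_P(1)$.
- The later records have expected number at most $\sum_{n_0<i\le n}C/i\le C\log\nu$, and each contributes a bounded amount.
- For $i\in J$, $|P_i^\circ h-P_ih|\le2\|h\|_\infty P_i(\rho<t_i)\le Cb_i$. These bounds sum to $O_P(\log\nu)$.

**Step 3: the normal limit.** By (14) and (15),
$$
\sum_{i\le n}\psi(\xi_i)=T_n+O_P(\log\nu),\qquad T_n=\sum_{i\in J}\bigl(\psi(\xi_i)-P_i^\circ\psi\bigr).
$$
Given $\mathcal R$, the terms of $T_n$ are independent, centered and uniformly bounded. Let $V_n$ be the conditional variance of $T_n$. Since $(P_i^\circ\psi)^2\le C\epsilon^{2p}+Cb_i$, (15) gives
$$
V_n=\sum_{i\le n}P_i\psi^2+O_P(\log\nu+\nu\epsilon^p)=\sum_{i\le n}P_i\psi^2+o_P(\nu).
$$
By Lemma 9 and $\operatorname{Var}_{\pi_0}f>0$, for large $n$,
$$
C\epsilon^p\ge P_i\psi^2\ge c\inf_{a\in\mathbb R}\Pi\bigl((f-a)^2\mathbf 1_{\rho\le\epsilon/2}\bigr)\ge c\,\epsilon^p.
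$$
Hence $c\nu\le V_n\le C\nu$ with probability tending to one.

The Berry–Esseen theorem, applied conditionally on $\mathcal R$, bounds the Kolmogorov distance between $T_n/\sqrt{V_n}$ and $\mathcal N(0,1)$ by $C/\sqrt{V_n}$. Therefore
$$
S_n\bigl(\widehat\pi_n(f)-\pi^{r_n}_\epsilon(f)\bigr)\big/\sqrt{V_n}\Longrightarrow\mathcal N(0,1).
$$
In particular, the tracking error is $O_P(\nu^{-1/2})$.

It remains to estimate $V_n$. The conditional variance of $\sum_{i\in J}\psi^2(\xi_i)$ is at most $C\sum_{i\in J}P_i^\circ\psi^2=O_P(\nu)$. With (15), this gives $\sum_{i\le n}\psi^2(\xi_i)=V_n+o_P(\nu)$. Replacing the center in $\psi$ by $\widehat\pi_n(f)$ changes this sum by $O_P(\nu^{-1/2}S_n)=o_P(\nu)$. So $S_n^2\widehat\sigma_n^2/V_n\to1$ in probability. Together with (13), this proves (6) and the bounds on $\widehat\sigma_n$.

**Step 4: fidelity.** Return to the actual run, and write $\tau_s=\lceil sn/m\rceil$. Since $\bar q_n^\star=\int_0^1\tilde q_{\lceil un\rceil}\,du$,
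$$
\|r_n-1\|_\infty\le C\lambda_n+C\sum_{s=1}^m\int_{(s-1)/m}^{s/m}\mathbf 1\{\tilde q_{\lceil un\rceil}\ne\tilde q_{\tau_s}\}\,du.
$$
The first block contributes at most $C/m$. The finitely many calls before the identities of Assumption 5 take effect contribute $O_P(1/n)$.

For any other $u$, put $i=\lceil un\rceil$. The two densities agree unless $i$ or $\tau_s$ is not quiet, or there is a record in $[i,\tau_s)$. The first possibility contributes $O_P(n^{\gamma-1})$, as in Step 1. By Lemma 10, the second has probability at most $C(\tau_s-i)/i\le C/(s-1)$. Its expected total contribution is therefore at most $C\log(2m)/m$. This proves (7).

The last claim follows from $|\pi^{r_n}_\epsilon(f)-\pi_\epsilon(f)|\le C\|r_n-1\|_\infty$. ∎

### A.7 Status of each assumption for the archive sampler

Assumptions 1–3 and the proposal bounds in Assumption 4 were checked in §4. The limit in Assumption 4 is a property of the simulator. It remains to check Assumption 5.

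In Algorithm 1 of HGS, the mixture weight of an archive member is proportional to its *parent weight* times its kernel value at the sampling bandwidth. The parent weight of candidate $i$ is $\pi(\theta_i)$ divided by the average, at $\theta_i$, of the current proposal and a buffer of recent proposals.

Suppose the sampling bandwidth is the $2k$-th smallest received discrepancy, possibly clipped to a fixed interval. Suppose also that delays are bounded: for some $L$, call $i$ has received every result $j\le i-L$, and its buffer comes from calls in $(i-L,i]$. Runtimes may depend on $(\theta,\rho)$.

Take $\kappa=2k$. Let $X_i$ list the $2k$ best of the first $i-1$ particles with their parent weights, breaking ties in favor of earlier indices. This state changes only at records.

Let $i$ be large and quiet, with $i^\gamma\ge2L$. Every call in $(i-L,i]$ has then received all members of $X_i$, so these calls build the same proposal $Q(X_i)$. In particular $\tilde q_i=Q(X_i)$, and the new parent weight is $\pi(\theta_i)/Q(X_i)(\theta_i)$. Hence $X_{i+1}$ is a fixed function of $(X_i,\xi_i)$, and Assumption 5 holds for every $\gamma\in(0,1/2)$.
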